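# False Discovery Proportion at a Data-Chosen Threshold: Sharp Limits for Principal Factor Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal factor approximation estimates the false discovery proportion (FDP) of correlated normal statistics at a threshold fixed in advance. To control false discoveries, one would choose the threshold from the estimated curve. We show that this step can fail completely. We construct correlation matrices with eigenvalues bounded away from zero, one dominant factor and vanishing residual correlations. Under sufficiently sparse signals, the estimate is consistent along every nonrandom sequence of thresholds that yields a diverging number of discoveries. Yet for every fixed $\alpha\in(0,1)$, the most liberal threshold with estimated FDP at most $\alpha$ has true FDP tending to one.

We then find the worst-case order, with the factors known, of the largest ratio of true to estimated FDP over all thresholds. For $p$ two-sided tests it is $\log p$ when the residual variances are merely positive, and $\sqrt{\log p}$ when they are bounded away from zero. It is $\sqrt{\log p/\log\log p}$ when all eigenvalues are bounded away from zero and the retained ones are at least two. These are also the exact orders by which the nominal level must be reduced.

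## 1 Introduction

Large-scale studies in genetics, imaging and finance test thousands of correlated hypotheses at once. The usual error criterion is the false discovery rate (FDR) of Benjamini & Hochberg (1995), which is the expectation of the FDP. Storey (2002) described their procedure in two steps: estimate the FDP at each threshold, then take the most liberal threshold whose estimate does not exceed $\alpha$.

Under strong correlation, the first step can be improved. Efron (2007) showed that the realized number of false discoveries may be far from its mean, and proposed a conditional estimate. Friguet, Kloareg & Causeur (2009) developed such an estimate for factor models. Fan, Han & Gu (2012) treated an arbitrary known covariance matrix by principal factor approximation (PFA), which conditions on the leading principal components. Fan & Han (2017) extended it to estimated covariance matrices. The theorems of Fan, Han & Gu concern one fixed threshold, and they name control of FDP and FDR as the application.

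Much is now known about the second step when no factor is removed. The Benjamini–Hochberg procedure can exceed its level for correlated two-sided normal tests (Dobriban 2026; Lei 2026). However, Wei (2026) proved that for $\alpha<1/e$ its FDR is at most $e\alpha\log(1/\alpha)$, whatever the dimension and the correlations. One might expect a more accurate estimate of the FDP to inherit such a guarantee.

In this paper we show that it does not. Conditioning on one factor can send the FDR to one, even though the factor is known and the estimate is consistent at nonrandom thresholds. We also determine the order of the necessary correction on three classes of correlation matrices, with matching upper and lower bounds.

Section 2 formulates the problem. Section 3 gives the example and the sharp bounds, and Section 4 draws the consequences for FDR. Section 5 discusses limitations. All proofs are in the Appendix.

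## 2 Motivation of the Study

Let $Z\sim N_p(\mu,\Sigma)$, where $\Sigma$ is a known correlation matrix. We test $\mu_i=0$ against $\mu_i\ne0$, and write $p_1$ for the number of nonzero means. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$. Put $\xi=Z-\mu$. With $k$ factors, PFA writes

$$Z_i=\mu_i+\eta_i+K_i,\qquad \eta=\sum_{h=1}^k\sqrt{\lambda_h}\,\gamma_hW_h,\qquad W_h=\gamma_h^T\xi/\sqrt{\lambda_h}.$$

The factor vector $W\sim N_k(0,I)$ is independent of the residual $K$. We assume throughout that $\operatorname{Var}(K_i)=a_i^{-2}>0$ for every $i$. Fan, Han & Gu choose $k$ so that the residual is weakly dependent:

$$p^{-1}(\lambda_{k+1}^2+\dots+\lambda_p^2)^{1/2}=O(p^{-\delta})\quad\text{for some }\delta>0.\tag{C0}$$

We index thresholds by the cutoff $z\ge0$ for $|Z_i|$. The corresponding $P$-value threshold is $2\bar\Phi(z)$, where $\bar\Phi=1-\Phi$. Define

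$$R(z)=\#\{i:|Z_i|\ge z\},\qquad V(z)=\#\{i:\mu_i=0,\ |Z_i|\ge z\},$$

and $\mathrm{FDP}(z)=V(z)/\max\{R(z),1\}$. PFA approximates $V(z)$ by

$$G(z)=\sum_{i=1}^p\big[\bar\Phi(a_i(z-\eta_i))+\bar\Phi(a_i(z+\eta_i))\big].\tag{1}$$

Substituting estimated factors gives $\hat\eta$, $\widehat G$ and the estimator $\widehat{\mathrm{FDP}}=\min(\widehat G,R)/\max(R,1)$. All we require of the estimated factors is

$$\max_i|\hat\eta_i-\eta_i|=o_P\big((\log p)^{-1/2}\big).\tag{E}$$

This is weaker than the polynomial rate in condition (C3) of Fan, Han & Gu. When $\mu=0$, least squares gives $\hat\eta=\eta$ exactly.

For $\alpha\in(0,1)$, Storey's second step selects

$$\hat z_\alpha=\min\{z\ge0:\widehat G(z)\le\alpha R(z)\},\tag{2}$$

and rejects nothing if the set is empty. With $k=0$ this is the Benjamini–Hochberg procedure. We call (2) the *oracle rule* when $\widehat G=G$. Its behavior is governed by

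$$M=\sup_{z\ge0}\frac{V(z)}{G(z)},$$

the largest factor by which $G/R$ understates the FDP. Indeed, as in the FDR-linking argument of Su (2018), the oracle rule satisfies

$$\mathrm{FDP}(\hat z_\alpha)\le\alpha M\ \text{ for every }\mu,\qquad \mathrm{FDR}\ge P(M>1/\alpha)\ \text{ when }\mu=0.\tag{3}$$

## 3 False Discovery Proportion at a Selected Threshold

### 3.1 Consistency Without Control

**Theorem 1.** *Fix $0<c<1$ and $\sqrt c<\theta<1$. For all large $p$ there are correlation matrices with*

$$\lambda_1\asymp p,\qquad\lambda_2\le p^\theta,\qquad\lambda_p\ge c,$$

*for which $k=1$ satisfies (C0) and $\max_{i\ne j}|\operatorname{corr}(K_i,K_j)|=o(1/\log p)$, and for which the following hold for any mean vectors with $p_1\le p^{\sqrt c/2}$.*

*(a) Let $k=1$ and assume (E). For all nonrandom sequences $z_p\ge0$ and $h_p\to\infty$,*

$$\big|\widehat{\mathrm{FDP}}(z_p)-\mathrm{FDP}(z_p)\big|\,I\{R(z_p)\ge h_p\}\to0\quad\text{in probability}.$$

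*(b) Let $k=k_p$ be any nonrandom sequence with $1\le k\le p^{1-\theta}$, and assume (E). For every fixed $\alpha\in(0,1)$, rule (2) makes at least $p^{\sqrt c/2}$ rejections with probability tending to one, and*

$$\mathrm{FDP}(\hat z_\alpha)\to1\quad\text{in probability}.$$

*(c) For $k=1$, condition (E) holds for $L_1$-regression of all $p$ statistics on the loadings.*

The failure in (b) is therefore not caused by near-duplicate statistics, poor estimation of the factors, or a small number of rejections. It also survives a large increase in $k$, since $\theta$ can be close to zero when $c$ is small.

### 3.2 Sharp Bounds over All Thresholds

Fix $c\in(0,1)$. We consider three classes of pairs $(\Sigma,k)$ with $k\ge1$.

| $s$ | Class $\mathcal C_s$ | Tail rate $B_s(p,y)$ | Order $\ell_s(p)$ |
|---|---|---|---|
| 1 | $\min_i\operatorname{Var}(K_i)>0$ | $y^{-1}\log p$ | $\log p$ |
| 2 | $\min_i\operatorname{Var}(K_i)\ge c$ | $y^{-1}\sqrt{\log p}$ | $\sqrt{\log p}$ |
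| 3 | $\lambda_p\ge c$ and $\lambda_k\ge2$ | $y^{-1}\sqrt{\log p/\log y}$ | $\sqrt{\log p/\log\log p}$ |

The requirement $\lambda_k\ge2$ is mild, since Fan, Han & Gu retain eigenvalues of order at least $\sqrt p$.

**Theorem 2.** *Let $\pi_s(p,y)$ be the supremum of $P(M>y)$ over $(\Sigma,k)\in\mathcal C_s$ and $\mu\in\mathbb R^p$. There is a constant $C$, depending only on $c$, such that for $s=1,2,3$, all sufficiently large $p$, and $2\le y\le\exp\{(\log p)^{1/3}\}$,*

$$C^{-1}\min\{1,B_s(p,y)\}\le\pi_s(p,y)\le C\min\{1,B_s(p,y)\}.$$

*The upper bound holds for $2\le y\le p$. If $y_p\ge 2$ and $B_s(p,y_p)\to\infty$, then $\pi_s(p,y_p)\to1$. Both lower-bound assertions remain true if the supremum is restricted to $\mu=0$, to pairs satisfying (C0), and, for $s=2,3$, to $k=1$.*

Thus $M=O_P(\ell_s)$ uniformly on $\mathcal C_s$, and no smaller order is possible. Imposing (C0) improves none of the three orders.

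### 3.3 The Role of the Loadings

The next bound applies to an individual matrix and can be computed from the loadings and the factors. Write $f_1,\dots,f_{2p}$ for the terms of (1), and put

$$\Omega(T)=\sum_{\nu=1}^{2p}\ \sup_{0\le z\le T}\frac{f_\nu(z)}{G(z)}.$$

In coding theory this is the Shtarkov (1987) sum of the probability vectors $(f_\nu(z)/G(z))_\nu$. Here it measures how many different sets of tests take turns in dominating $G$.

**Proposition 1.** *For any $(\Sigma,k)\in\mathcal C_1$, any $\mu$, and any $T,y>0$, which may depend on $W$,*

$$P(M>y\mid W)\le G(T)+4e\,\Omega(T)/y.$$

**Example 1: [Equal Correlation]** Let all correlations equal $\rho\in(0,1)$ and let $k=1$. Then $a_i$ and $\eta_i$ do not depend on $i$, so $\Omega(T)\le2$. Letting $T\to\infty$ gives $P(M>y)\le8e/y$ in every dimension.

**Example 2: [Graded Loadings]** The matrices of Theorem 1 have of order $\sqrt{\log p}$ blocks. Their sizes increase geometrically while their residual variances decrease slowly. Every null statistic is marginally standard normal, but given the factor, each block has its own cutoff at which it accounts for a positive share of $G$. A very small correlation within each block then gives rule (2) a separate chance to fail at each of these cutoffs. Each chance is small, but one of them occurs with probability tending to one.

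### 3.4 Relation with Other Results

Given $W$, the quantities $G(|Z_i|)/p$ are compound $P$-values: they are valid on average over the true nulls, though not individually. The oracle rule is the Benjamini–Hochberg procedure applied to them.

Armstrong (2022) extended the $\log p$ bound of Benjamini & Yekutieli (2001) to compound $P$-values. Our upper bound for $\mathcal C_1$ is that known argument, which goes back to Hommel (1983). Barber & Samworth (2026) proved that the FDR is at most $1.93\alpha$ for independent compound $P$-values. They also constructed positively dependent ones with inflation of order $\log p$, in a setting that places no Gaussian constraint on the joint law. Theorem 2 shows that the order $\log p$ occurs for normal statistics and their principal factors, and it identifies the two smaller orders.

Our other upper bounds use two existing tools. Proposition 1 rests on the Gaussian maximal inequality of Wei (2026). The gain of $\sqrt{\log\log p}$ on $\mathcal C_3$ comes from the solution of the Gaussian version of Talagrand's convolution conjecture, by Eldan & Lee (2018) and Lehec (2016). Lemma 4 connects these tools to PFA by reducing all cutoffs to of order $\sqrt{\log p}$ of them.

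## 4 Control of FDR

Let $\mathrm{FDR}_s(p,\alpha)$ be the supremum of the FDR of the oracle rule over $\mathcal C_s$ and all $\mu$.

**Corollary 1.** *For $s=1,2,3$ and any sequence $\alpha_p\in(0,1)$,*

$$\mathrm{FDR}_s(p,\alpha_p)\to0\quad\text{if and only if}\quad\alpha_p\ell_s(p)\to0.$$

*If $\alpha_p\ell_s(p)\to\infty$, then $\mathrm{FDR}_s(p,\alpha_p)\to1$. For each $q\in(0,1)$ there is $\kappa=\kappa(q,c)>0$ such that $\mathrm{FDR}_s(p,\kappa/\ell_s(p))\le q$ for all large $p$.*

The lower bounds use $\mu=0$, so they apply unchanged when the factors are estimated by least squares. On $\mathcal C_2$ and $\mathcal C_3$, Lemma 5 shows that the upper bounds hold up to $o(1)$ along any sequence of problems satisfying (E).

## 5 Discussion

Our results do not contradict the fixed-threshold theorems of Fan, Han & Gu. They show that those theorems cannot be extended to the selected threshold, and they give the exact order of the loss.

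The loss comes from applying a common cutoff to statistics whose conditional null laws differ. The dependence-adjusted statistics $a_i(Z_i-\eta_i)$ of Fan, Han & Gu avoid it. With the true factors they are jointly normal, with standard normal nulls, so Wei's dimension-free bound applies to the Benjamini–Hochberg procedure based on them. The adjustment was proposed for power, and this is a second reason to use it.

The orders $\ell_s$ grow slowly and our constructions are asymptotic. We make no claim about the size of the effect in a study of given dimension. We also do not determine the leading constants, or verify (E) for the version of $L_1$-regression that first discards the largest statistics.

## 6 Appendix

Put $N(z)=\#\{i:|\xi_i|\ge z\}$. Then $N-p_1\le V\le N$ and $E\{N(z)\mid W\}=G(z)$. The function $G$ decreases continuously and strictly from $p$ to $0$.

We use the standard facts

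$$-1<(\log\bar\Phi)''<0,\qquad \frac{\phi(v)}{\bar\Phi(v)}\le1+|v|,\qquad\bar\Phi(v)\asymp v^{-1}e^{-v^2/2}\quad(v\ge1),\tag{4}$$

and the fact that sums of log-convex functions are log-convex. Constants $C$ may change from line to line and depend only on $c$ and $\theta$.

### 6.1 Preliminary Lemmas

**Lemma 1.** *Let $X$ be a normal vector with correlation matrix $Q$. For bounded measurable $f_i$,*

$$\operatorname{Var}\sum_if_i(X_i)\le\|Q\|\sum_i\operatorname{Var}f_i(X_i).$$

**Proof.** This is standard. Standardize $X$, and let $v_n$ be the vector of $n$th orthonormal Hermite coefficients of the $f_i$. The variance equals $\sum_{n\ge1}v_n^TQ^{\circ n}v_n$, where $\circ$ denotes the entrywise product. By Schur's product theorem, $(\|Q\|I-Q)\circ Q^{\circ(n-1)}\succeq0$. Hence $Q^{\circ n}\preceq\|Q\|I$. ∎

**Lemma 2 (Lehec 2016).** *Let $g\sim N_n(0,I)$. Let $f$ be smooth and positive, with $Ef(g)=1$ and $\nabla^2\log f\succeq-\beta I$. For $r>1$,*

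$$P\{f(g)>r\}\le\frac{C_0\max(\beta,1)}{r\sqrt{\log r}},$$

*where $C_0$ is universal.*

The next lemma is a version of Theorem 3.1 and Proposition 3.6 of Wei (2026), with a weaker constant. The argument is Wei's and is included for completeness.

**Lemma 3.** *Let $X_1,\dots,X_m$ be jointly normal with standard normal marginals. Let $P_i=2\bar\Phi(|X_i|)$ and $w_i>0$. Then*

$$P\big(\#\{i:P_i\le w_ix\}\ge x\text{ for some }x>0\big)\le2e\sum_iw_i.$$

**Proof.** We may assume $e\sum w_i\le1/2$. By rounding $x$ up, it suffices to consider $x=n\in\{1,\dots,m\}$.

Write $X$ as a linear image of a standard normal vector $g$. Then $Y_i=-\log P_i$ is standard exponential and is an even convex function of $g$. Put

$$t_{in}=\max\{0,-\log(ew_in)\},\qquad S_n=\sum_iew_i\,e^{t_{in}}(Y_i-t_{in})_+.$$

If $ew_in\le1$ and $P_i\le w_in$, the $i$th term is at least $1/n$. If $ew_in>1$, then $1/n<ew_i$. Hence $n^{-1}\#\{i:P_i\le w_in\}\le S_n+1/2$, and the event in question forces $\max_nS_n\ge1/2$.

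For a symmetric convex set $D$, the function $P(g\in D\mid X_i=x)$ is even and log-concave by Prékopa's theorem. So $\psi_i(v)=P(g\in D\mid Y_i=v)$ is nonincreasing. It follows that

$$E\{S_nI(g\in D)\}=\sum_iew_i\int_0^\infty ve^{-v}\psi_i(v+t_{in})\,dv$$

is nondecreasing in $n$.

Now run $n=m,m-1,\dots,1$, and stop when first $S_n\ge1/2$, or at $n=1$. The stopped value is

$$S_m+\sum_{n<m}(S_n-S_{n+1})\,I\Big\{\max_{n'>n}S_{n'}<1/2\Big\}.$$

Each indicator is that of a symmetric convex set. The stopped value therefore has mean at most $ES_m=e\sum w_i$, and Markov's inequality finishes the proof. ∎

**Lemma 4.** *Suppose $a_i^{-2}\ge c$ for all $i$. Fix $W$ and $T>0$. There is a set $\mathcal Z\subset[0,T]$ of at most $(2T+3)/c$ points such that*

$$\sup_{[0,T]}H/G\le e\max_{\mathcal Z}H/G$$

*for every positive function $H$ with $\log H(z)+z^2/(2c)$ convex.*

**Proof.** By (4), $F(z)=\log G(z)+z^2/(2c)$ is convex. Also $F'(T)\le T/c$ and $F'(0)=G'(0)/p\ge-c^{-1/2}$. So the continuous increasing function $z+F'(z)$ grows by at most $(2T+1)/c$ on $[0,T]$. Choose $\mathcal Z$, containing $0$ and $T$, so that this function grows by at most one between consecutive points.

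Between consecutive points $z'<z''$, the chord of $F$ exceeds $F$ by at most $(z''-z')\{F'(z'')-F'(z')\}\le1$. The function $\log H(z)+z^2/(2c)$ lies below its chord. Subtracting, $\log(H/G)$ is at most one plus the larger of its values at $z'$ and $z''$. ∎

**Lemma 5.** *Suppose the $a_i$ are uniformly bounded and (E) holds. Let $T_p=2\sqrt{\log p}$. Then $\sup_{0\le z\le T_p}|\widehat G(z)/G(z)-1|$, $N(T_p)$, $G(T_p)$ and $\widehat G(T_p)$ all tend to zero in probability. Consequently $\sup_zV/\widehat G=M\{1+o_P(1)\}$.*

**Proof.** We have $\max_i|\eta_i|=O_P(\sqrt{\log p})$. By (4) and (E), replacing $\eta$ by $\hat\eta$ changes the logarithm of each term of (1) by $o_P(1)$, uniformly in $i$ and $z\le T_p$. The remaining claims follow from $EN(T_p)=EG(T_p)=2p\bar\Phi(T_p)\le1/p$. ∎

### 6.2 Upper Bounds

**Proof of Proposition 1.** Condition on $W$. We have $P\{N(T)\ge1\}\le G(T)$, so it remains to treat $z\le T$.

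Index the terms of (1) by $\nu=(i,\pm)$, with

$$f_\nu(z)=\bar\Phi(a_i(z\mp\eta_i)),\qquad X_\nu=\pm a_iK_i,\qquad\omega_\nu=\sup_{[0,T]}f_\nu/G.$$

If $\pm\xi_i\ge z$, then $2\bar\Phi(|X_\nu|)\le2f_\nu(z)\le2\omega_\nu G(z)$. Thus $N(z)>yG(z)$ implies the event of Lemma 3, with $w_\nu=2\omega_\nu/y$ and $x=yG(z)$. Its probability is at most $4e\Omega(T)/y$. ∎

**Proof of the upper bounds in Theorem 2.** Condition on $W$.

*Class $\mathcal C_1$.* Put $Q_i=G(|\xi_i|)$. Then $\sum_iP(Q_i\le x)=x$ for $0\le x\le p$. If $N(z)=n>yG(z)$, then $n$ indices satisfy $yQ_i\le n$. Therefore

$$\sum_i\frac{I(yQ_i\le p)}{\lceil yQ_i\rceil}\ge1.$$

The left side has mean $y^{-1}\sum_{n\le p}n^{-1}\le(1+\log p)/y$.

*Class $\mathcal C_2$.* Define $T$ by $G(T)=1/y$. Since $a_i\ge1$, we have $T\le\max_i|\eta_i|+\sqrt{2\log(py)}$. So $ET\le C\sqrt{\log p}$ for $y\le p$.

Applying Lemma 4 to each $f_\nu$ gives

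$$\Omega(T)\le e\sum_{z\in\mathcal Z}\sum_\nu f_\nu(z)/G(z)=e|\mathcal Z|.$$

Apply Proposition 1 and average over $W$.

*Class $\mathcal C_3$.* We may assume $y\ge200$. Let $\Pi$ be the projection on the first $k$ eigenvectors. Since $1=\Sigma_{ii}\ge\lambda_k\Pi_{ii}$, we have $\Pi_{ii}\le1/2$. Also $\operatorname{Cov}(K)\succeq c(I-\Pi)$. We may therefore write

$$K=Ag+E,\qquad g\sim N_p(0,I),\qquad E\sim N_p(0,c(I-\Pi)),$$

where $g$ and $E$ are independent and the rows of $A$ have norm at most one. The variances $s_i^2$ of the $E_i$ are at least $c/2$, so the correlation matrix of $E$ has norm at most two. Put

$$H(z,g)=E\{N(z)\mid g\}=\sum_{i,\pm}\bar\Phi\Big(\frac{z\mp\{\eta_i+(Ag)_i\}}{s_i}\Big).$$

Its mean over $g$ is $G(z)$. By (4), $\log H+z^2/c$ is convex in $z$, and $\log H+\|g\|^2/c$ is convex in $g$. Take $T$ as before. Use Lemma 4 with $c/2$ in place of $c$, and then Lemma 2 at each point of $\mathcal Z$. This gives

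$$P\Big\{\sup_{[0,T]}H/G>y/4\Big\}\le\frac{C(1+T)}{y\sqrt{\log y}}.\tag{5}$$

Define $t_m$ by $G(t_m)=\min(2^m/y,p)$ for $m=0,1,\dots$, stopping when $t_m=0$. Then $t_0=T$ and $P\{N(t_0)\ge1\}\le1/y$. By Lemma 1, $\operatorname{Var}\{N(z)\mid g\}\le2H(z,g)$. Chebyshev's inequality yields

$$\sum_{m\ge1}P\{N(t_m)-H(t_m,g)>2^{m-2}\}\le\sum_{m\ge1}\frac{2\cdot2^m/y}{4^{m-2}}\le\frac{32}y.$$

Outside these events and the event in (5), $N$ vanishes beyond $T$, and for $t_m\le z\le t_{m-1}$,

$$N(z)\le N(t_m)\le2^{m-1}=yG(t_{m-1})\le yG(z).$$

Hence $P(M>y\mid W)$ is at most $33/y$ plus the bound in (5). Average over $W$, and note that $1/y\le B_3(p,y)$ for $y\le p$. ∎

### 6.3 The Graded Construction

We first show how to make a prescribed loading vector an exact eigenvector.

**Lemma 6.** *Let $|b_i|\le1$, $0\le d_i\le1$ and $S_0=\sum_ib_i^2d_i\ge4$. There is a covariance matrix $A_0$ with the following properties.*

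1. *Its diagonal is $(d_i)$, its other entries are at most $4/S_0$ in absolute value, and $A_0b=0$.*
2. *$A_0\preceq2\operatorname{diag}(d_i)$, and its eigenvalues on $b^\perp$ are at least $\min_id_i$.*
3. *Any nonzero vector with sum zero, supported on a set where $b_i$ and $d_i$ are constant, is an eigenvector.*

**Proof.** For $S\ge4$, the number

$$d_i'(S)=\frac{2d_i}{1+\sqrt{1-4b_i^2d_i/S}}\in[d_i,2d_i]$$

solves $x-b_i^2x^2/S=d_i$. The continuous map $S\mapsto\sum_ib_i^2d_i'(S)$ sends $[S_0,2S_0]$ into itself, so it has a fixed point $S$. Put $D=\operatorname{diag}(d_i'(S))$ and $A_0=D-Dbb^TD/S$.

Since $S=b^TDb$, this matrix annihilates $b$, and it is nonnegative definite by the Cauchy–Schwarz inequality. The lower eigenvalue bound follows from interlacing for a rank-one perturbation. The other properties follow from the formula. ∎

**The blocks.** Choose constants with

$$1/\theta<x_0<1/\sqrt c,\qquad1<x_-<x_+<\theta x_0,$$

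and put

$$L=\frac{\log p}{x_0},\qquad J=\lfloor(x_+-x_-)\sqrt L\rfloor,\qquad x_j=x_-+\frac j{\sqrt L}\quad(1\le j\le J).$$

Block $j\ge1$ has an even number $n_j\in[e^{Lx_j},2e^{Lx_j}]$ of indices. Block $0$ has the remaining $n_0=p-o(p^\theta)$ indices. For $0\le j\le J$, put

$$\beta_j=\sqrt{1-x_j^{-2}},\qquad u_j=\sqrt{Lx_j},$$

and set $b_i=\beta_j$ on block $j$.

Inside the blocks we will choose disjoint groups $\mathcal G$ of even size. Each has a vector $v_{\mathcal G}$ equal to $1$ on half of the group, $-1$ on the other half, and $0$ elsewhere. A group in block $j$ has the parameter $\rho_{\mathcal G}=r_j/x_j^2$, where $r_j\in[0,1]$. In block $j$, set $d_i=(1-r_j)/x_j^2$ for grouped indices and $d_i=1/x_j^2$ for the rest. Define

$$\xi=bW+\sum_{\mathcal G}\sqrt{\rho_{\mathcal G}}\,U_{\mathcal G}v_{\mathcal G}+E,\qquad E\sim N_p(0,A_0).\tag{6}$$

Here $W$ and the $U_{\mathcal G}$ are scalar standard normals, $A_0$ comes from Lemma 6, and all terms are independent. In both models below $S_0\asymp p$.

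The covariance $\Sigma$ of (6) has unit diagonal. The vector $b$ is an eigenvector with eigenvalue $\|b\|^2\asymp p$. Each $v_{\mathcal G}$ is an eigenvector with eigenvalue between $\rho_{\mathcal G}|\mathcal G|$ and $\rho_{\mathcal G}|\mathcal G|+2$. All other eigenvalues are at most two.

Our groups will have size at most $p^\theta/2$. Hence $\lambda_2\le p^\theta$ and $\sum_{h\ge2}\lambda_h^2\le p^{1+\theta}$, so (C0) holds for $k=1$. For this $k$ we have exactly $\eta_i=\beta_jW$ and $a_i=x_j$ on block $j$.

Let $G_l$ be the contribution of block $l$ to (1) when $k=1$. For $1\le j\le J$ define

$$z_j=\beta_j|W|+u_j/x_j,\qquad q_j=n_j\bar\Phi(u_j).$$

By (4), $q_j\asymp L^{-1/2}e^{Lx_j/2}$. Since $x_-/x_0>\sqrt c$,

$$\min_jq_j\big/p^{\sqrt c/2}\to\infty.\tag{7}$$

**Lemma 7.** *Fix $w>0$. There are constants $C_w$ and $\varepsilon>0$ such that, for large $p$, $|W|\le w$ and $1\le j\le J$,*

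$$\sum_{l=1}^JG_l(z_j)\le C_wq_j,\qquad G_0(z_j)\le p^{-\varepsilon}q_j.$$

**Proof.** Let $0\le l\le J$ and $\Delta=x_l-x_j$. Then $G_l(z_j)\le2n_l\bar\Phi(v)$, where

$$v=x_l\sqrt{L/x_j}+x_l(\beta_j-\beta_l)|W|.$$

The last term is at most $Cw|\Delta|$ in absolute value, because $x\mapsto\sqrt{1-x^{-2}}$ is Lipschitz on $[x_-,x_0]$. So $v\asymp\sqrt L$ and $v^2\ge Lx_l^2/x_j-Cw\sqrt L|\Delta|$. Now use $n_l\le2e^{Lx_l}$, (4), and the identity

$$x_l-\frac{x_l^2}{2x_j}=\frac{x_j}2-\frac{\Delta^2}{2x_j}.$$

They give

$$\frac{G_l(z_j)}{q_j}\le C\exp\Big\{-\frac{L\Delta^2}{2x_0}+Cw\sqrt L|\Delta|\Big\}.$$

For $l\ge1$ we have $\sqrt L\Delta=l-j$, so the sum over $l$ is bounded. For $l=0$ we have $\Delta\ge x_0-x_+>0$, which gives the second claim. ∎

**Model A.** Let $(\log p)^{-1/2}\le\tau\le(\log p)^{1/4}$ and $r_j=\tau^2/u_j^2$ for $0\le j\le J$. Each block $j\ge1$ is a single group, with variable $U_j$. Block $0$ contains $\lceil p^{1-\theta}\rceil$ groups of size $2\lfloor p^\theta/4\rfloor$.

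Since $\max_jr_j\to0$, we have $\lambda_p\ge\min_id_i\ge c$ for large $p$. The correlation matrix of $E$ has norm at most two. For $k=1$, the residual correlations are $O(\tau^2/\log p+1/p)$.

Since $x_+/x_0<\theta$, the eigenvalues of the groups in block $0$ exceed all others except $\lambda_1$. So for $k\le p^{1-\theta}$, the vectors $\gamma_2,\dots,\gamma_k$ lie in the span of the $v_{\mathcal G}$ of block $0$. The additional factors are then independent of $(W,U_1,\dots,U_J)$, and they leave $\eta_i$ and $a_i$ unchanged outside block $0$.

**Lemma 8.** *In Model A, let $1\le k\le p^{1-\theta}$ and $\tau\le u\le\sqrt L$, and put*

$$\Gamma=\max\{e^{\tau^2/2},e^{\tau(u-\tau)}\}.$$

*Fix $w$. Condition on $(W,U_1,\dots,U_J)$, and suppose $|W|\le w$ and $|U_j|\ge u$. With conditional probability $1-o(1)$, uniformly in these choices,*

$$N(z_j)\ge\Gamma q_j/4\qquad\text{and}\qquad G(z_j)\le(C_w+1)q_j.$$

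**Proof.** By the tower property, the contribution of block $0$ to $G(z_j)$ has conditional mean $G_0(z_j)$. The bound on $G$ follows from Lemma 7 and Markov's inequality.

For half of the indices in block $j$, the first two terms of (6) have the same sign. Each of these indices has $|\xi_i|\ge z_j$ with conditional probability at least $\bar\Phi(v_t)$, for both $t=\tau$ and $t=u$, where

$$v_t=\frac{u_j-\sqrt{r_j}\,t}{\sqrt{1-r_j}}\le u_j,\qquad u_j^2-v_t^2=\frac{2\tau t-\tau^2-r_jt^2}{1-r_j}.$$

The last expression equals $\tau^2$ at $t=\tau$. At $t=u$ it is at least $2\tau(u-\tau)$, because $r_ju^2\le\tau^2$. Since $\bar\Phi/\phi$ is decreasing,

$$\bar\Phi(v_t)\ge\bar\Phi(u_j)\exp\{(u_j^2-v_t^2)/2\}.$$

The number of exceedances among these indices thus has conditional mean at least $\Gamma q_j/2$. By Lemma 1, its variance is at most twice its mean. Apply Chebyshev's inequality and (7). ∎

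### 6.4 Proof of Theorem 1

Take Model A with $\tau=(\log\log p)^{-1/4}$. The stated properties of $\Sigma$ were verified above.

*Part (a).* By Lemma 5, cutoffs above $2\sqrt{\log p}$ give $V=o_P(1)$ and $\widehat G=o_P(1)$. So let $z=z_p\le2\sqrt{\log p}$. Condition on $W$, which we may assume satisfies $|W|\le\sqrt{\log p}$.

Let $H$ be the conditional mean of $N(z)$ given $W$ and all the $U_{\mathcal G}$. Each nonconstant term of $H$ has the form

$$h(U)=\bar\Phi\Big(\frac{v\pm\sqrt{r_j}\,U}{\sqrt{1-r_j}}\Big),\qquad|v|\le C\sqrt L,\quad U\sim N(0,1).$$

By (4), $|(\log h)'(U)|\le C\tau(1+|U|)$. Hence $|\log\{h(U)/h(0)\}|\le C\tau(|U|+U^2)$. Since $\tau\to0$, dominated convergence shows that $h(U)/h(0)\to1$ in $L^2$, uniformly over the terms. So the standard deviation of each term is $o(1)$ times its mean. By Minkowski's inequality, that of $H$ is $o(1)G$.

Lemma 1 gives $E\{(N-H)^2\mid W\}\le2G$. Moreover, all indices in a block contribute equally to $G$, so

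$$E(N-V\mid W)\le\frac{p_1}{\min_jn_j}\,G=o(1)G.$$

Together these give $E(|V-G|\mid W)\le o(1)G+\sqrt{2G}$, and therefore $|V-G|=o_P(G+h_p)$. This implies $G+h_p=O_P(V+h_p)$. By Lemma 5, $|\widehat G-V|=o_P(V+h_p)$.

On $\{R\ge h_p\}$ we have $V+h_p\le2R$ and $|\widehat{\mathrm{FDP}}-\mathrm{FDP}|\le|\widehat G-V|/R$. This proves (a).

*Part (b).* Take $u=\frac12\sqrt{\log\log p}$. Then $J\bar\Phi(u)\to\infty$, so with probability tending to one some $j$ has $|U_j|\ge u$. Take the first such $j$. Also $\Gamma\to\infty$.

Fix $w$. On $|W|\le w$ we have $z_j\le2\sqrt{\log p}$ for large $p$. By Lemmas 5 and 8 and (7), with probability at least $P(|W|\le w)-o(1)$,

$$R(z_j)\ge N(z_j)-p_1\ge\Gamma q_j/5,\qquad\widehat G(z_j)\le2(C_w+1)q_j\le\alpha R(z_j).$$

On this event $\hat z_\alpha\le z_j$, so $R(\hat z_\alpha)\ge\Gamma q_j/5$. By (7), this exceeds $p^{\sqrt c/2}$, and

$$\mathrm{FDP}(\hat z_\alpha)\ge1-\frac{5p_1}{\Gamma q_j}\to1.$$

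Now let $w\to\infty$.

*Part (c).* Put $t=1/\log p$. Almost surely, the convex function $x\mapsto\sum_i|Z_i-b_ix|$ has derivative

$$-\sum_ib_i\operatorname{sgn}(\mu_i+K_i-b_it)$$

at $x=W+t$. The $b_i$ are bounded away from zero, so its mean is at least $C^{-1}(p-p_1)t-p_1$. By Lemma 1, its variance is at most $p^{1+\theta}/c$. It is therefore positive with probability tending to one. In the same way, the derivative at $W-t$ is negative. Every minimizer then lies within $1/\log p$ of $W$, which gives (E). ∎

### 6.5 Lower Bounds in Theorem 2

For $s=2,3$, fix $\theta=(1+\sqrt c)/2$, $k=1$ and $\mu=0$. We show that for each fixed $w$ there is $c_w>0$ such that, uniformly in the stated range of $y$,

$$\pi_s(p,y)\ge\{1-o(1)\}\,P(|W|\le w)\,\big[1-\exp\{-c_wB_s(p,y)\}\big].\tag{8}$$

Taking $w=1$ gives the lower bound. If $B_s(p,y_p)\to\infty$, then $y_p$ eventually lies in that range, and letting $w\to\infty$ after $p\to\infty$ gives convergence to one. Put $y'=5(C_w+1)y$.

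*Class $\mathcal C_3$.* Use Model A with $u=\tau=\sqrt{2\log y'}$. Then $\Gamma=y'$, and the conclusion of Lemma 8 implies $M>y$. Independently of $W$,

$$P\big(\max_j|U_j|\ge\tau\big)\ge1-\exp\{-2J\bar\Phi(\tau)\}.$$

By (4), $J\bar\Phi(\tau)\asymp\sqrt{\log p}\big/\big(y'\sqrt{\log y'}\big)$. This proves (8).

*Class $\mathcal C_2$.* Use (6) with no groups in block $0$ and with $r_j=1$ for $j\ge1$. Divide block $j$ into

$$m_j=\big\lceil1/\{y'\bar\Phi(u_j)\}\big\rceil$$

groups of equal even size. This is possible because $m_j=o(e^{Lx_j})$, so $n_j$ can be chosen as a multiple of $2m_j$. All residual variances are at least $x_0^{-2}>c$.

Suppose a group in block $j$ has $|U_{\mathcal G}|\ge u_j$. Then half of its members have $|\xi_i|\ge z_j$. Since $y'\bar\Phi(u_j)\le1$ for large $p$,

$$N(z_j)\ge n_j/(2m_j)\ge y'q_j/4.$$

If also $|W|\le w$, Lemma 7 gives $M>y$. The probability that no group qualifies is

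$$\prod_j\{1-2\bar\Phi(u_j)\}^{m_j}\le e^{-2J/y'}.$$

This proves (8).

*Class $\mathcal C_1$.* Let $\mu=0$, $m=\lfloor p^{1/4}\rfloor$ and $J=\lfloor\frac12\log_2p\rfloor$. Define $u$ by $\bar\Phi(u)=1/(9y)$, and put $\vartheta=u/\sqrt{2\log m}$. For small $\zeta>0$ and $1\le j\le J$, set

$$\sigma_j=\zeta^j,\qquad\beta_j=2^{-1/2}-\vartheta\sigma_j,\qquad\beta_j'=\sqrt{1-\beta_j^2-\sigma_j^2}=2^{-1/2}+\vartheta\sigma_j+O(\sigma_j^2).$$

Let $W_1,\dots,W_{m+2},U_1,\dots,U_J$ be independent standard normals. For each $h\le m$, $j\le J$ and pair of signs $\epsilon,\epsilon'$, include $2^j$ copies of

$$\beta_jW_h+\epsilon'\beta_j'W_{m+1}+\epsilon\sigma_jU_j.$$

This uses at most $8p^{3/4}$ statistics. The others are $\sqrt{1-\zeta^2}\,W_{m+2}+\zeta e_i$, where $(e_i)$ is an independent centered normal vector with unit variances and sum zero.

The coefficient vectors of the $W_h$ and $U_j$ are mutually orthogonal, by disjoint supports or by summation over the signs. They are also orthogonal to the range of $\operatorname{Cov}(e)$. As $\zeta\to0$ with $p$ fixed and large, the eigenvalues belonging to the $W_h$ have limits above $\sqrt p$, while all others tend to zero. For small $\zeta$, the first $k=m+2$ principal factors are therefore the $W_h$, and the residual covariance has Frobenius norm at most one. So (C0) holds.

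Put

$$W^*=\max_{h\le m}|W_h|,\qquad z_*=\frac{W^*+|W_{m+1}|}{\sqrt2},\qquad u'=\vartheta\,(W^*-|W_{m+1}|).$$

Since $W^*=\sqrt{2\log m}+o_P(1)$ and $u^2=O((\log p)^{1/3})$, we have $u|u'-u|=o_P(1)$. By (4), the event

$$\mathcal E=\Big\{z_*>|W_{m+2}|,\quad\frac1{10y}\le\bar\Phi(u')\le\frac1{8y}\Big\}$$

has probability $1-o(1)$, uniformly in $y$. It does not depend on $\zeta$.

Fix $p$ and an outcome in $\mathcal E$. Almost surely the maximizing $h$ is unique and $W_{m+1}\ne0$. At level $l$, there are $2^{l+1}$ statistics with this $h$ whose two factor terms have the same sign. They satisfy

$$|\eta_i|=z_*-\sigma_lu'+O(\sigma_l^2).$$

For every other statistic, the limit of $|\eta_i|$ as $\zeta\to0$ is below $z_*$.

Take $z_j=z_*+\zeta^{j+1/2}$. For the statistics just singled out, $(z_j-|\eta_i|)/\sigma_l$ tends to $u'$ if $l\le j$, and to infinity if $l>j$. All remaining terms of (1) tend to zero. Consequently

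$$\lim_{\zeta\to0}G(z_j)=\bar\Phi(u')\sum_{l\le j}2^{l+1}<\frac{2^{j-1}}y.$$

If $|U_j|>u'$, then $N(z_j)\ge2^j$ for all small $\zeta$, and so $M>y$. The $U_j$ are independent of the factors. Fatou's lemma gives

$$\liminf_{\zeta\to0}P(M>y)\ge P(\mathcal E)\big[1-\exp\{-J/(5y)\}\big].$$

Choosing $\zeta$ small enough for each $p$ and $y$ proves both assertions for $\mathcal C_1$. ∎

### 6.6 Proof of Corollary 1

For fixed $t\ge1$ and large $p$, we have $B_s(p,t\ell_s)\asymp1/t$, with absolute constants. By (3) and Theorem 2,

$$\mathrm{FDR}_s(p,\alpha)\le\alpha t\ell_s+C/t.$$

This proves sufficiency. It also proves the last assertion, on taking $t=\max(1,2C/q)$ and $\kappa=q/(2t)$.

If $\alpha_p\ell_s\ge1/t$ along a subsequence, then under $\mu=0$ the FDR is at least $P(M>t\ell_s)$. By Theorem 2, its supremum stays bounded away from zero. This proves necessity.

Finally, suppose $\alpha_p\ell_s\to\infty$. Then $y_p=\max(2,1/\alpha_p)=o(\ell_s)$, so $B_s(p,y_p)\ge\ell_s/y_p\to\infty$. Theorem 2 and (3) give $\mathrm{FDR}_s(p,\alpha_p)\to1$. ∎

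## References

Armstrong, T. B. (2022). False discovery rate adjustments for average significance level controlling tests. arXiv preprint.

Barber, R. F. and Samworth, R. J. (2026). False discovery rate control with compound p-values. arXiv:2507.21465.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *Journal of the Royal Statistical Society, Series B*, **57**, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics*, **29**, 1165–1188.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *Journal of the American Statistical Association*, **102**, 93–103.

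Eldan, R. and Lee, J. R. (2018). Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, **167**, 969–993.

Fan, J. and Han, X. (2017). Estimation of the false discovery proportion with unknown dependence. *Journal of the Royal Statistical Society, Series B*, **79**, 1143–1164.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *Journal of the American Statistical Association*, **107**, 1019–1035.

Friguet, C., Kloareg, M. and Causeur, D. (2009). A factor model approach to multiple testing under dependence. *Journal of the American Statistical Association*, **104**, 1406–1415.

Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical Journal*, **25**, 423–430.

Lehec, J. (2016). Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup. *Annales de la Faculté des Sciences de Toulouse, Mathématiques*, **25**, 191–204.

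Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, **23**, 175–186.

Storey, J. D. (2002). A direct approach to false discovery rates. *Journal of the Royal Statistical Society, Series B*, **64**, 479–498.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
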